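\documentclass[10pt,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Linf}{\ensuremath{L_\infty}}
\newcommand{\Lpos}{\ensuremath{L_\infty^+}}
\newcommand{\Lrel}{\ensuremath{L_{\infty,r}^+}}
\newcommand{\Lift}{\textsc{Lift}}
\newcommand{\Thin}{\textsc{Thin}}

\begin{document}

\title{A Short Proof for Optimal Weighted\\ Load Balancing in Prefix TCAMs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A switch can divide traffic among $k$ servers by matching $W$-bit addresses against prefix rules held in a ternary content addressable memory (TCAM). When only $n$ rules fit in the table, the desired split has to be approximated. Sadeh, Rottenstreich and Kaplan showed how to compute a best approximation efficiently under three measures of error: the maximum deviation, the maximum overload, and the maximum relative overload. Their proof builds on the optimality of an earlier algorithm for exact splitting, and then solves three special families of constrained problems. We give a short proof that starts from the definition of a prefix TCAM. It consists of a recurrence that removes the last address bit and two exchange arguments derived from it, and it treats the three measures with one algorithm. The optimality of the exact algorithm, Bit Matcher, comes out as a corollary. We recover the known running times, again with unit-cost word operations, and save a factor of $\lg k$ in the term that depends on $n$.
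\end{abstract}

\section{Introduction}
\label{sec:intro}

Servers and network paths differ in capacity, so a load balancer often has to give them unequal shares of the traffic. One way to do this inside a switch is to install prefix rules in its TCAM~\cite{Wang,Niagara,Accurate}. Each packet follows the longest prefix that matches its address. If all addresses are equally likely, the share of a target is determined by the number of addresses that reach it. Since the table is small and has other uses, the number of rules is the resource to economize.

For an exact split, a smallest table is produced by the Bit Matcher algorithm of~\cite{BitMatcher}, and also by the earlier Niagara algorithm~\cite{Niagara}, whose optimality was proved in~\cite{BitMatcher}. Sadeh, Rottenstreich and Kaplan~\cite{SRK} solved the problem in which there is a budget of $n$ rules. For $k$ targets and addresses of $W$ bits, let $T=\min(Wk,\,k+n\lg k)$. They minimize the maximum deviation \Linf{} in $O(WT)$ time, and the maximum overload \Lpos{} or the maximum relative overload \Lrel{} in $O(W(k\lg W+T))$ time.

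Their proof passes through the \emph{lifting problem}, which asks for a partition that needs the fewest rules subject to a lower and an upper bound on each part. For \Linf, a rounding argument and a count of lattice points reduce to bounds that differ by at most three. Separate algorithms then handle differences in $\{0,1\}$, differences in $\{1,2,3\}$, and one-sided bounds. The analysis rewrites sequences of transfers between targets, and it rests on two results of~\cite{BitMatcher}: a shortest sequence can be turned into a table, and Bit Matcher finds a shortest sequence.

{\bf Our Contributions.}
(1) We prove the theorem of~\cite{SRK}, including its extension to non-integer inputs, without using any result of~\cite{SRK} or~\cite{BitMatcher}. Deleting the full-length rules of a smallest table writes the partition as $2Z+R$, where $Z$ is a partition of half as many addresses, and we may take the entries of $R$ in $\{-1,0,1\}$. Each exchange that we need is then a one-line identity in $Z$ and $R$. One of our lemmas applies to bounds that are arbitrarily far apart. It replaces the rounding argument, the analysis of differences in $\{1,2,3\}$, and the separate treatment of one-sided error.

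(2) The same lemmas prove that Bit Matcher is optimal. A direct implementation of it lets us replace $T$ by $k+\min(n,Wk)$ in the running times.

Section~\ref{sec:model} defines the problems, states the theorem, and reduces a bound on the number of rules to a bound on the error. Section~\ref{sec:recurrence} proves the recurrence. Section~\ref{sec:lifting} solves the lifting problems that we need, and Section~\ref{sec:distances} applies the solution to the three distances. Section~\ref{sec:related} describes what we take from earlier work, and Section~\ref{sec:conclusions} concludes.

\section{The Splitting Problem}
\label{sec:model}

A \emph{rule} consists of a binary prefix of length at most $W$ and a target in $\{1,\ldots,k\}$. A \emph{TCAM of width $W$} is a set of rules with distinct prefixes, one of which is the empty prefix. It sends each address in $\{0,1\}^W$ to the target of the longest matching prefix. A \emph{partition of $2^W$} is a vector of $k$ non-negative integers with sum $2^W$. A TCAM \emph{induces} the partition that counts the addresses sent to each target.

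We write $y_i$ for the coordinates of a vector $Y$, and $E_i$ for the $i$th unit vector. Inequalities and rounding of vectors are coordinate-wise.

\begin{definition}[Complexity]
The \textbf{complexity} $\lambda(Y)$ of a partition $Y$ of $2^W$ is the least number of rules in a TCAM of width $W$ that induces $Y$. For $W=0$ it is always $1$.
\end{definition}

The desired split is a vector $P$ of non-negative real numbers with sum $2^W$. The distance $D(Y,P)$ of a partition $Y$ from $P$ is one of
\begin{gather*}
\Linf=\max_i|y_i-p_i|,\qquad \Lpos=\max_i\,(y_i-p_i),\\
\Lrel=\max_i\,(y_i-p_i)/p_i,
\end{gather*}
where the last requires all $p_i>0$. All three are non-negative, since $Y$ and $P$ have the same sum.

\begin{problem}[Bounded Length]
\label{prob:length}
Given $P$ and an integer $n\ge1$, minimize $D(Y,P)$ over the partitions $Y$ with $\lambda(Y)\le n$.
\end{problem}

\begin{problem}[Bounded Error]
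\label{prob:error}
Given $P$ and $e>0$, minimize $\lambda(Y)$ over the partitions $Y$ with $D(Y,P)<e$, or report that there are none. In the \emph{closed} version, $e\ge0$ and the constraint is $D(Y,P)\le e$.
\end{problem}

As in~\cite{SRK}, we assume that $k\le2^W$ and that word operations take constant time. For us these are arithmetic and rounding on the input numbers, and arithmetic, bitwise operations, and locating the lowest or highest set bit on $O(W)$-bit integers. (The last two reduce to the others~\cite{FW}.) Logarithms in running times are taken to be at least $1$. We also use the fact that the $t$ largest of $m$ items can be selected in $O(m)$ time~\cite{Select}.

\begin{theorem}[Main Theorem]
\label{thm:main}
Let $N=\min(n,Wk)$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Both versions of Problem~\ref{prob:error} can be solved in $O(k)$ time for \Linf, and in $O(k\lg W)$ time for \Lpos{} and \Lrel.
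\item Problem~\ref{prob:length} can be solved in $O(W(k+N))$ time for \Linf, and in $O(W(k\lg W+N))$ time for \Lpos{} and \Lrel.
\end{enumerate}
\end{theorem}

Since $k+N=O(T)$, this contains Theorems~7 and~9 of~\cite{SRK} and their extension to real $P$. As there, part (b) follows from part (a) by a search on the error.

\begin{theorem}
\label{thm:search}
Suppose that the closed version of Problem~\ref{prob:error} takes $T_A$ time, and that testing $\lambda(Y)\le n$ takes $T_C$ time. Then Problem~\ref{prob:length} takes $O(W(k+T_A+T_C))$ time.
\end{theorem}

\begin{proof}
Let $e^*$ be the optimal error. One call to each procedure decides whether $e\ge e^*$, and for $e=e^*$ it gives a solution. Put $w_i=p_i$ for \Lrel{} and $w_i=1$ otherwise, and let $w=\max_iw_i$. Sending all addresses to a target with the largest $p_i$ shows that $e^*\le2^W/w$. So binary search, with $O(W)$ tests, finds the integer $t$ for which $e^*\in J=(\frac{t-1}{w},\frac{t}{w}]$.

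The error of an optimal solution is attained at some coordinate, so one of the $2k$ numbers $p_i\pm ew_i$ is an integer when $e=e^*$. As $w_i\le w$, each of them is an integer for at most one $e\in J$. We sort the at most $2k$ non-negative candidates for $e^*$ in $O(k\lg k)=O(kW)$ time, and search them with $O(\lg k)=O(W)$ more tests.
\end{proof}

In each of the three distances, a bound on the error confines every coordinate to an interval.

\begin{definition}[Boxes]
A \textbf{box} $Q=[A,B]$ of width $W$ is given by non-negative integer vectors $A$ and $B$. Its $i$th \textbf{side} is the set of integers $x$ with $a_i\le x\le b_i$. Its \textbf{members} are the partitions $Y$ of $2^W$ with $A\le Y\le B$. The box is \textbf{feasible} if it has a member, that is, if $A\le B$ and $\sum_ia_i\le2^W\le\sum_ib_i$.
\end{definition}

\begin{problem}[Lifting~\cite{SRK}]
\label{prob:lift}
Given a feasible box, find an \emph{optimal} member, meaning one of least complexity.
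\end{problem}

\section{Removing the Last Address Bit}
\label{sec:recurrence}

For an integer vector $R$ with sum zero, let $\|R\|=\frac12\sum_i|r_i|$. This is the number of units that $R$ moves between targets.

\begin{definition}[Decomposition]
Let $W\ge1$. A \textbf{decomposition} of a partition $Y$ of $2^W$ is an expression $Y=2Z+R$ in which $Z$ is a partition of $2^{W-1}$. Its \textbf{cost} is $\lambda(Z)+\|R\|$. It is \textbf{tight} if its cost is $\lambda(Y)$ and $R\in\{-1,0,1\}^k$.
\end{definition}

\begin{lemma}[Recurrence]
\label{lem:rec}
Let $Y$ and $Y'$ be partitions of $2^W$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\lambda(Y')\le\lambda(Y)+\|Y'-Y\|$.
\item If $W\ge1$, every decomposition of $Y$ costs at least $\lambda(Y)$.
\item If $W\ge1$, then $Y$ has a tight decomposition.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Adding or overwriting one rule of length $W$ changes the target of one address. We get from $Y$ to $Y'$ by $\|Y'-Y\|$ such changes.

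(b) A TCAM of width $W-1$ that induces $Z$ induces $2Z$ when used at width $W$. Now apply (a).

(c) Take a smallest TCAM for $Y$ and delete its rules of length $W$, say $m$ of them. The other $\lambda(Y)-m$ rules form a TCAM of width $W-1$, which induces some $Z$. At most $m$ addresses have changed target, so $\|Y-2Z\|\le m$. With (b), this gives a decomposition of cost exactly $\lambda(Y)$.

Among these decompositions choose one with least $\|R\|$, and suppose it is not tight. As $R$ sums to zero, there are $i,j$ with $r_i<0<r_j$ such that $|r_i|\ge2$ or $|r_j|\ge2$. Let $U=E_j-E_i$. Since $2z_i>y_i\ge0$, the vector $Z+U$ is a partition, and
\[
Y=2(Z+U)+(R-2U).
\]
In passing from $R$ to $R-2U$, one absolute value drops by $2$ and none grows, so $\|R-2U\|\le\|R\|-1$. By (a), $\lambda(Z+U)\le\lambda(Z)+1$. The cost has not increased, which contradicts the choice of $R$.
\end{proof}

In a tight decomposition, $r_i\ne0$ exactly when $y_i$ is odd. In particular,
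\begin{equation}
\label{eq:double}
\lambda(2Z)=\lambda(Z).
\end{equation}

\section{Solving Lifting Problems}
\label{sec:lifting}

We first solve boxes with very short sides. We then show that a box with an even number in every side can be either halved or cut down to such a box.

\subsection{Thin Boxes}

A box is \emph{thin} if each side has at most two elements. Its members are obtained from $A$ by adding $1$ to exactly $2^W-\sum_ia_i$ of the coordinates with $a_i<b_i$. The following order, from~\cite{BitMatcher}, tells us which ones to choose.

\begin{definition}[Bit-Lexicographic Order]
For non-negative integers, $x\preceq y$ means that $x=y$, or that $x$ has a $0$ in the least significant bit in which they differ. Thus for $s,t\in\{0,1\}$,
\begin{equation}
\label{eq:order}
2x+s\preceq2y+t\iff s<t,\ \text{or}\ (s=t\ \text{and}\ x\preceq y).
\end{equation}
\end{definition}

\begin{lemma}[Exchange]
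\label{lem:exchange}
Let $Y$ be a partition of $2^W$, and let $i\ne j$ satisfy $y_i\ge1$ and $y_i-1\preceq y_j$. Then $\lambda(Y-E_i+E_j)\le\lambda(Y)$.
\end{lemma}

\begin{proof}
We use induction on $W$. For $W=0$ both sides equal $1$. For $W\ge1$, let $U=E_j-E_i$ and take a tight decomposition $Y=2Z+R$. By Lemma~\ref{lem:rec}(b), it suffices to decompose $Y+U$ at no greater cost.

If $r_i=1$ or $r_j=-1$, then $\|R+U\|\le\|R\|$, and we use $Y+U=2Z+(R+U)$.

Otherwise $r_i+1$ and $r_j$ lie in $\{0,1\}$, and they are the last bits of
\[
y_i-1=2(z_i-1)+(r_i+1)\quad\text{and}\quad y_j=2z_j+r_j.
\]
In particular $z_i\ge1$, and we use $Y+U=2(Z+U)+(R-U)$. By~\eqref{eq:order} there are two possibilities.
\begin{enumerate}[leftmargin=*]
\item $r_i=-1$ and $r_j=1$. Then $\|R-U\|=\|R\|-1$, while $\lambda(Z+U)\le\lambda(Z)+1$ by Lemma~\ref{lem:rec}(a).
\item $r_i+1=r_j$ and $z_i-1\preceq z_j$. Then $R-U$ is $R$ with two entries swapped, while $\lambda(Z+U)\le\lambda(Z)$ by induction.\qedhere
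\end{enumerate}
\end{proof}

Let $\Thin(A,B)$ be the member of a feasible thin box that raises those coordinates with $a_i<b_i$ whose values $a_i$ are largest in the order $\preceq$, with ties broken arbitrarily. A comparison in this order needs only the lowest set bit of an exclusive-or, so selection computes $\Thin(A,B)$ in $O(k)$ time.

\begin{corollary}
\label{cor:thin}
$\Thin(A,B)$ is optimal.
\end{corollary}

\begin{proof}
Any other member $Y$ raises some $i$ that $\Thin(A,B)$ does not, and fails to raise some $j$ that it does. Then $y_i-1=a_i\preceq a_j=y_j$. By Lemma~\ref{lem:exchange}, raising $j$ in place of $i$ does not increase the complexity. Repeating this step turns $Y$ into $\Thin(A,B)$.
\end{proof}

This already solves the exact problem. The procedure in the next proof is Bit Matcher.

\begin{corollary}
\label{cor:test}
We can test whether $\lambda(Y)\le n$ in $O(k+N)$ time.
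\end{corollary}

\begin{proof}
Let $W\ge1$, and let $Y$ have $2m$ odd coordinates. The decompositions with $R\in\{-1,0,1\}^k$ are those in which $Z$ is a member of the thin box $[\lfloor Y/2\rfloor,\lceil Y/2\rceil]$, and they all have $\|R\|=m$. By Lemma~\ref{lem:rec} and Corollary~\ref{cor:thin},
\[
\lambda(Y)=m+\lambda\big(\Thin(\lfloor Y/2\rfloor,\lceil Y/2\rceil)\big).
\]
Iterating for rounds $\ell=0,\ldots,W-1$ gives $\lambda(Y)=1+\sum_\ell m_\ell$, where $m_\ell\le k/2$ is the value of $m$ in round $\ell$.

In the implementation we omit the divisions by $2$. Round $\ell$ then touches only the $2m_\ell$ coordinates whose lowest set bit is $\ell$. It adds $2^\ell$ to the $m_\ell$ largest of them in the order $\preceq$, and subtracts $2^\ell$ from the others. We keep the non-zero coordinates in lists indexed by their lowest set bit, and mark the non-empty lists in one word so as to skip empty rounds. After $O(k)$ setup time, round $\ell$ costs $O(m_\ell)$. We stop as soon as the count exceeds $n$, so the total is $O(k+N)$.
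\end{proof}

\subsection{Boxes with an Even Number in Every Side}

For such a box, let $A'=2\lceil A/2\rceil$ and $B'=2\lfloor B/2\rfloor$. These vectors list the smallest and the largest even number of each side, so $A\le A'\le B'\le B$. The boxes $[A,A']$ and $[B',B]$ are thin.

\begin{lemma}[Parity]
\label{lem:parity}
A feasible box of width $W\ge1$ with an even number in every side has an optimal member $Y$ such that:
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item if $\sum_ib'_i<2^W$, then $Y\ge B'$;
\item if $\sum_ia'_i>2^W$, then $Y\le A'$;
\item if $\sum_ia'_i\le2^W\le\sum_ib'_i$, then all coordinates of $Y$ are even.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y$ be an optimal member with as few odd coordinates as possible. The three hypotheses exclude each other, so it suffices to show that the hypothesis and the conclusion of one item both hold. If $Y$ has no odd coordinate, then $A'\le Y\le B'$ and we have (3).

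Otherwise take a tight decomposition $Y=2Z+R$. Since $R$ is non-zero and sums to zero, there are odd coordinates $y_i,y_j$ with $r_i=-1$ and $r_j=1$. Let $R'=R+E_i-E_j$, so that $\|R'\|=\|R\|-1$. Note also that $a_u<b_u$ whenever $y_u$ is odd, because that side contains an even number too.

We claim that the odd coordinates are all at their lower bounds or all at their upper bounds. Suppose that $y_u>a_u$ is odd, and let $y_v$ be any other odd coordinate. Then $y_u-1\preceq y_v$. If $y_v<b_v$, then by Lemma~\ref{lem:exchange}, $Y-E_u+E_v$ is an optimal member with fewer odd coordinates. So $y_v=b_v>a_v$. The same argument with $u$ and $v$ interchanged gives $y_u=b_u$, which proves the claim.

Suppose they are all at their upper bounds. If $y_c\le b_c-2$ for some $c$, then $c\ne i,j$, and
\[
Y-E_i-E_j+2E_c=2(Z-E_i+E_c)+R'
\]
is a member with fewer odd coordinates. The right side is a decomposition, since $z_i=(y_i+1)/2\ge1$. By Lemma~\ref{lem:rec}(a) its cost is at most $(\lambda(Z)+1)+(\|R\|-1)=\lambda(Y)$. So this member is optimal, a contradiction. Hence every even $y_c$ equals $b'_c$ and every odd $y_c$ equals $b'_c+1$, which gives (1).

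Suppose they are all at their lower bounds. If $y_c\ge a_c+2$ for some $c$, then $c\ne i,j$ and $z_c=y_c/2\ge1$, and
\[
Y+E_i+E_j-2E_c=2(Z+E_j-E_c)+R'
\]
yields the same contradiction. Hence every even $y_c$ equals $a'_c$ and every odd $y_c$ equals $a'_c-1$, which gives (2).
\end{proof}

In case (3) we divide the box by $2$ and continue.

\begin{definition}[Scaled and Regular Boxes]
For a box $Q=[A,B]$ of width $W$ and $0\le h\le W$, let $Q_h$ be the box $[\lceil A/2^h\rceil,\lfloor B/2^h\rfloor]$ of width $W-h$. Thus $Z$ is a member of $Q_h$ exactly when $2^hZ$ is a member of $Q$, and $(Q_h)_1=Q_{h+1}$. We call $Q$ \textbf{regular} if each feasible $Q_h$ is thin or has an even number in every side.
\end{definition}

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{A feasible regular box $Q=[A,B]$ of width $W$.}
\KwOut{An optimal member of $Q$.}
\lIf{$W=0$}{\Return any member of $Q$}
\lIf{$Q$ is thin}{\Return $\Thin(A,B)$}
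\lIf{$\sum_ib'_i<2^W$}{\Return $\Thin(B',B)$}
\lIf{$\sum_ia'_i>2^W$}{\Return $\Thin(A,A')$}
\Return $2\cdot\Lift(Q_1)$\;
\caption{$\Lift(Q)$}
\label{alg:lift}
\end{algorithm}

\begin{theorem}
\label{thm:lift}
Let $Q$ be regular and let $Q_h$ be feasible. Then $2^h\cdot\Lift(Q_h)$, computed by Algorithm~\ref{alg:lift}, is optimal for $Q$. Each level of the recursion takes $O(k)$ time.
\end{theorem}

\begin{proof}
If $Q_1$ is feasible, then $Q$ has an all-even member and falls under Lemma~\ref{lem:parity}(3). By~\eqref{eq:double}, twice an optimal member of $Q_1$ is then optimal for $Q$. Applying this $h$ times reduces the claim to the correctness of \Lift{} on the regular box $Q_h$.

The first line of the algorithm is correct because all members have complexity $1$, and the second by Corollary~\ref{cor:thin}. After these lines, regularity allows us to apply Lemma~\ref{lem:parity}. Its items (1) and (2), with Corollary~\ref{cor:thin}, justify the next two lines. If the last line is reached, then $Q_1=[A'/2,B'/2]$ is feasible and regular, and we finish by the first paragraph and induction on the width. Apart from the recursive call, every line takes $O(k)$ time.
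\end{proof}

\begin{example}
Let $P=[4,1,1,1,1]$, an instance from~\cite{SRK}, and allow an \Linf{} error of at most $2$. The sides of $Q$ are $\{2,\ldots,6\}$ and four copies of $\{0,\ldots,3\}$. The algorithm passes to $Q_1$, with sides $\{1,2,3\}$ and four copies of $\{0,1\}$. There $B'=[2,0,0,0,0]$ sums to $2<4$, so two coordinates must be raised. As $0\preceq2$, we raise the first and one other. The output is $[6,2,0,0,0]$, which takes two rules.
\end{example}

\section{One-sided and Two-sided Approximations}
\label{sec:distances}

It remains to check that the three distances give regular boxes, and to choose a scale $h$ at which the recursion is short.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Q$ be the box whose $i$th side consists of the non-negative integers that meet the error bound in coordinate $i$. The argument is the same for both versions of Problem~\ref{prob:error}. We compute $Q$ and check its feasibility in $O(k)$ time, so assume that it is feasible.

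\emph{The distances \Lpos{} and \Lrel.} Every side of every $Q_h$ contains $0$, so $Q$ is regular. Since feasibility of $Q_{h+1}$ implies that of $Q_h$, binary search finds the largest $h$ with $Q_h$ feasible in $O(k\lg W)$ time. Then $\Lift(Q_h)$ makes no recursive call.

\emph{The distance \Linf.} The $i$th side of $Q_h$ consists of the non-negative integers in the interval $J_i$ of radius $e/2^h$ around $p_i/2^h$. Suppose that $Q_h$ is feasible and that its $i$th side has no even number. This side is then a single odd number $x$, so $J_i\subseteq(x-1,x+1)$. Every $J_j$ is a translate of $J_i$, and so contains at most two integers. Hence $Q_h$ is thin, and $Q$ is regular.

If $e<1$, take $h=0$. Otherwise take $h=\min(W,\lfloor\lg e\rfloor)$. In the latter case, round each $p_i/2^h$ up or down so as to keep the integer sum $2^{W-h}$. Each coordinate moves by less than $1\le e/2^h$, so $Q_h$ is feasible. In both cases, either $h=W$, or $e/2^{h+1}<1$ and $Q_{h+1}$ is thin. So $\Lift(Q_h)$ makes at most one recursive call.

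Theorem~\ref{thm:lift} now gives part (a). Part (b) follows from (a), Theorem~\ref{thm:search} and Corollary~\ref{cor:test}.
\end{proof}

\begin{remark}[Writing the Rules]
The table for the solution of Problem~\ref{prob:length} can be produced within the same time bound. Start with the empty prefix and undo the rounds of Corollary~\ref{cor:test} in reverse order. Undoing round $\ell$ moves $m_\ell$ blocks of $2^\ell$ addresses, each by one rule of length $W-\ell$. For each target, keep its addresses as a list of disjoint prefixes, all of which have length at most $W-\ell$ at this stage. Cutting a block out of one of them takes $O(W)$ time, for a total of $O(k+WN)$.
\end{remark}

\section{Related Work}
\label{sec:related}

\textbf{The Original Proof:}
The theorem and the lifting formulation are due to Sadeh, Rottenstreich and Kaplan~\cite{SRK}, and theirs is the only earlier proof that we know. Several of our steps come from it. Theorem~\ref{thm:search} is the search of their Theorem~1 and Remark~10, written once for the three distances. The rule \Thin{} and the swapping argument for it are their Algorithm~1 and Theorem~4. The statement of Lemma~\ref{lem:exchange} is their Lemma~3, which they derive from the optimality of Bit Matcher; we prove it directly and reverse the implication. The idea of trading a transfer of size one for a transfer of size two appears in their Lemmas~4--6. Their Lemma~6 is the case of our Lemma~\ref{lem:parity} in which all lower bounds are even, and on one-sided boxes \Lift{} is essentially their Algorithm~3. Treating the lower and upper bounds symmetrically is what lets us dispense with their Lemmas~1, 2 and~5 and with their three-phase Algorithm~2.

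\textbf{Exact Representations:}
Splitting by prefix rules was considered in~\cite{Wang,Niagara}, and was related to signed binary expansions in~\cite{Accurate}. Bit Matcher and the bit-lexicographic order come from~\cite{BitMatcher}. A tight decomposition has the shape of the lowest level of a Bit Matcher solution, in which each odd part sends or receives a single unit. Bounds on the complexity of a partition are given in~\cite{Codes}, and the cost of giving each target consecutive addresses is studied in~\cite{Ranges}.

\textbf{Other Distances:}
For the $L_1$ distance, a closest partition within a budget of rules can be found with Niagara~\cite{L1}. We do not treat that distance here.

\section{Conclusions and Future Work}
\label{sec:conclusions}

Optimal approximation by prefix rules in \Linf, \Lpos{} and \Lrel, as well as optimal exact splitting, follows from one recurrence on the last address bit and two exchange arguments.

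The two-sided relative error $\max_i|y_i-p_i|/p_i$, left open in~\cite{SRK}, is not covered by our proof. Its boxes can have a long side together with a side that is a single odd number. In a box with such sides it can be wrong to minimize the number of odd coordinates. For example, take $W=3$, $A=[1,1,2,2,0]$ and $B=[1,1,3,3,2]$. The member $[1,1,3,3,0]$ has four odd coordinates and takes four rules. Every other member, including $[1,1,2,2,2]$, has five positive parts and so needs at least five. It would be interesting to know whether Lemma~\ref{lem:rec} leads to an efficient algorithm for arbitrary boxes.

\end{document}
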